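\documentclass[aps,prx,amsmath,amssymb,twocolumn]{revtex4-2}
\usepackage[utf8]{inputenc}
\usepackage{bm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\begin{document}

\title{Global and local control of finite Markov networks from one path identity}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Cells steer their stochastic reaction networks by adjusting a few transition rates. Ilker {\it et al.} found the general rate protocol that makes all states of a finite Markov network (global control), or a chosen subset (local control), follow prescribed probabilities, and gave graphical conditions for control. We give a short, self-contained proof of these results, for continuous rates and continuously differentiable targets. Suppose that each target state is joined to a non-target state by a path of controllable edges. Take any trial current, and send along each path whatever its target still lacks. The corrected current follows the target. A current that already works is left unchanged, so no solution is missed. This one argument covers global and local control, with stationary or non-stationary targets, and uses no ranks, null spaces or matrix inverses. The currents are realized by physical rates if the probabilities stay positive and both rates on each controllable edge can be tuned freely. We illustrate the method on a genetic switch and a chaperone cycle.
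\end{abstract}

\maketitle

A cell cannot decide when an individual molecule will bind or fold. It can, however, change the odds, by varying the concentrations on which some transition rates depend. The response to heat shock is an example: the cell makes more chaperones, and the probability that a protein is free and misfolded falls. This raises an inverse problem. Given the time course that we want for certain probabilities, which rate protocols produce it?

Problems of this kind have a long history in the study of shortcuts to adiabaticity. Counterdiabatic (CD) driving holds a quantum system in an instantaneous eigenstate at finite driving speed~\cite{demirplak,berry}. Its classical versions do the same for a stationary distribution~\cite{review}, and have been used to steer evolving populations~\cite{iram}. Control theorists have separately studied master equations in which every rate is an input, and shown that on a strongly connected graph one can follow any positive, continuously differentiable trajectory~\cite{elam,biswal}.

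Ilker, G\"ung\"or, Kuznets-Speck, Chiel, Deffner and Hinczewski~\cite{ilker} treated the case where only some edges are controllable and only some states are targeted. Their main result, which is not set out as a numbered theorem, has three parts: i)~a formula for all protocols that follow a given target; ii)~a global control condition, that the controllable edges connect all states; iii)~a local control condition, that they connect each target state to a non-target state, and that the resulting non-target probabilities stay non-negative.

Their proof finds a particular solution and then determines a null space. For global control it uses the rank of the incidence matrix, the inverse of the reduced incidence matrix of a tree, a family of spanning trees, the rank--nullity theorem, and the theorem that fundamental cycles span the null space. The family of trees can be dropped by appealing directly to standard cycle decompositions~\cite{schnakenberg,polettini,raz}, but these have to be proved in turn, and they do not supply the dynamics of the non-target states. For local control, the only proof we know is that of Ref.~\cite{ilker}. It requires a second rank argument, a basis for a second null space, and an elimination among eight matrix blocks.

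Here we replace all of these steps by one observation: a current along a path changes the probabilities only at its two ends. The general solution and its completeness, for global and local control together, then take a few lines. The only theorem we quote is existence and uniqueness for linear differential equations.

The ingredients are old. Path matrices are known generalized inverses of incidence matrices~\cite{bevis}, and appear in Ref.~\cite{ilker} as ``stretched inverses.'' Routing leftover demand through a tree is a standard last step in flow algorithms~\cite{sherman}. Showing that a formula gives all solutions, by using a solution as its own parameter, is familiar from the theory of generalized inverses~\cite{penrose}. In the global case our formula is the cycle/cocycle decomposition that Polettini expressed through oblique projections~\cite{polettini}. Our contribution is to apply the correction to a trial current that already contains the uncontrolled dynamics, with paths starting at any non-target states. Local control then needs no argument of its own.

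\paragraph*{Outline:} Section~\ref{general} proves the general solution, Eq.~\eqref{main}, and Sec.~\ref{criteria} deduces the two control conditions. Section~\ref{examples} applies the method to the two biochemical networks of Ref.~\cite{ilker}, and Sec.~\ref{closing} closes. The appendices are not needed for the proof. They translate our formula into the block notation of Ref.~\cite{ilker}, and explain two degenerate cases in which statements made there need a qualification.

\section{General solution of the driving problem in Markov networks}\label{general}

\subsection{Formulating the problem}

\subsubsection{States, edges and currents}

Take a graph with $N$ states and $E$ edges, each given an arbitrary orientation. An edge $\alpha: j\to i$ carries a forward rate $k^+_\alpha(t)$ and a backward rate $k^-_\alpha(t)$, both non-negative and continuous on $[0,\tau]$. The master equation for the distribution $\bm p(t)$ is the pair
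\begin{align}
\dot{\bm p}&=\nabla\bm J, \label{cont}\\
J_\alpha&=k^+_\alpha p_j-k^-_\alpha p_i \qquad (\alpha: j\to i). \label{law}
\end{align}
Column $\alpha$ of the incidence matrix $\nabla$ is $\bm e_i-\bm e_j$, where $\bm e_i$ is the unit vector of state $i$. The columns sum to zero, so Eq.~\eqref{cont} alone preserves normalization.

\subsubsection{Protocols and targets}

We declare $E_c$ of the edges {\it controllable}. The others are {\it fixed}: their rates are given, though they may depend on time. A {\it protocol} is a choice of both rates on every controllable edge. Narrower sets of protocols are discussed in Sec.~\ref{rates}.

We also select $N_T$ {\it target states}, with $1\le N_T\le N-1$, and prescribe continuously differentiable probabilities $\rho_i(t)$ for them. It is convenient to set $\rho_i=0$ on the other states, so that $\bm\rho$ has $N$ components. A protocol {\it tracks} $\bm\rho$ from the distribution $\bm p(0)$ if the solution of the master equation has the form
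\begin{equation}
\bm p(t)=\bm\rho(t)+\bm\pi(t),
\end{equation}
with $\bm\pi$ zero on the target states. Inequalities such as $\bm\pi>0$ refer to the non-target components, at all times considered. The target is {\it interior} if the prescribed probabilities are always positive with sum less than one.

Global control is the case $N_T=N-1$, where normalization determines the last probability. Local control is the case $N_T<N-1$. We do not need to distinguish them yet.

\subsection{Correcting a trial current along paths}\label{core}

Throughout Sec.~\ref{general} we assume the {\it path condition}: every target state is joined to a non-target state by a path of controllable edges, whatever their orientations.

For each target state $i$ choose any such path, starting at a non-target state $r(i)$ and ending at $i$. For a non-target state take the empty path, with $r(i)=i$. Let $\bm s_i$ be the unit current along the path. It equals $+1$ on edges crossed forward, $-1$ on edges crossed backward, and $0$ elsewhere. Inflow and outflow cancel at intermediate states, so $\nabla\bm s_i=\bm e_i-\bm e_{r(i)}$. If $S$ and $R$ are the matrices with columns $\bm s_i$ and $\bm e_{r(i)}$, this reads
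\begin{equation}\label{identity}
\nabla S=I-R .
\end{equation}

A {\it trial current} $\bm\Phi$ consists of arbitrary continuous functions $\Phi_\alpha(t)$ on the controllable edges, and of the right side of Eq.~\eqref{law}, with $\bm p=\bm\rho+\bm\pi$, on the fixed edges. Its {\it deficit} is $\bm d=\dot{\bm\rho}-\nabla\bm\Phi$. We send each target its deficit along its path, and charge that amount to the state where the path starts:
\begin{equation}\label{main}
\boxed{\;\bm J=\bm\Phi+S\bm d,\qquad \dot{\bm\pi}=-R\bm d.\;}
\end{equation}
The second equation is an inhomogeneous linear differential equation for $\bm\pi$, with continuous coefficients, and its right side vanishes on the target states. It therefore determines $\bm\pi$ on $[0,\tau]$ from $\bm\pi(0)$. The first equation then gives $\bm J$.

\medskip
{\bf General solution:} Assume the path condition. A protocol tracks $\bm\rho$ from the distribution $\bm\rho(0)+\bm\pi(0)$ if and only if its rates satisfy Eq.~\eqref{law} on the controllable edges, with $\bm J$ and $\bm p=\bm\rho+\bm\pi$ given by Eq.~\eqref{main} for some trial current. These $\bm J$ and $\bm p$ are then its currents and its distribution.
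\medskip

Suppose first that the rates are of this kind. The paths avoid the fixed edges, so $J_\alpha=\Phi_\alpha$ there, and Eq.~\eqref{law} holds on every edge. By Eq.~\eqref{identity},
\begin{equation}\label{check}
\nabla\bm J=\nabla\bm\Phi+\bm d-R\bm d=\dot{\bm\rho}+\dot{\bm\pi}.
\end{equation}
Hence $\bm\rho+\bm\pi$ is the solution of the master equation.

Conversely, suppose that a protocol tracks $\bm\rho$, and take its own current as the trial current, $\bm\Phi=\bm J$. Then $\bm d=\dot{\bm\rho}-\dot{\bm p}=-\dot{\bm\pi}$. This vector is supported on non-target states, whose paths are empty. Hence $S\bm d=0$ and $R\bm d=\bm d$, and both parts of Eq.~\eqref{main} hold. This completes the proof.

\subsection{From currents to rates}\label{rates}

Equation~\eqref{law} can now be solved one edge at a time. If all components of $\bm p$ stay positive, its continuous non-negative solutions are
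\begin{equation}\label{k}
k^+_\alpha=\frac{g_\alpha+\max(J_\alpha,0)}{p_j},\quad
k^-_\alpha=\frac{g_\alpha+\max(-J_\alpha,0)}{p_i}.
\end{equation}
Here $g_\alpha(t)\ge0$ is any continuous function. It is the smaller of the two one-way fluxes, and $g_\alpha>0$ gives strictly positive rates. Similar reconstructions are used in Refs.~\cite{raz,elam}.

The general solution lists every protocol that tracks the target, so a physical restriction on the rates simply selects from that list. For instance, if $k^-_\alpha$ cannot be changed and $p_j>0$, then
\begin{equation}\label{forward}
k^+_\alpha=(J_\alpha+k^-_\alpha p_i)/p_j,
\end{equation}
which is admissible exactly when $J_\alpha\ge-k^-_\alpha p_i$.

Positivity is also necessary if it holds initially. Given a protocol, write the master equation as $\dot{\bm p}=\Omega(t)\bm p$, and let $K$ bound the total exit rate of every state on $[0,\tau]$. Then $e^{Kt}\bm p$ obeys a linear equation whose matrix $\Omega+KI$ has no negative entries. Every term in its Picard series is non-negative, and keeping only the first gives
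\begin{equation}\label{positive}
p_i(t)\ge e^{-Kt}p_i(0).
\end{equation}

\subsection{Cycle form and the number of free functions}\label{cycles}

Let $\bm u_\alpha$ be the unit current on the edge $\alpha:j\to i$. Since $S\nabla\bm u_\alpha=\bm s_i-\bm s_j$, the first part of Eq.~\eqref{main} expands to
\begin{equation}\label{cycle}
\bm J=S\dot{\bm\rho}+\sum_\alpha\Phi_\alpha\bm c_\alpha,\qquad
\bm c_\alpha=\bm s_j+\bm u_\alpha-\bm s_i .
\end{equation}
The current $\bm c_\alpha$ runs from $r(j)$ to $j$, across $\alpha$, and on to $r(i)$.

So far the paths have been arbitrary. To count the free functions, let each target state select a controllable edge that takes it one step nearer to the set of non-target states, with distance measured along controllable edges. A selected edge is selected only by its farther endpoint, so there are $N_T$ of them. In particular,
\begin{equation}\label{count}
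E_c\ge N_T .
\end{equation}
Now let the paths follow the selected edges. If $\alpha:j\to i$ is selected, the path to one endpoint is the path to the other extended by $\alpha$. Thus $\bm c_\alpha=0$ and $R\nabla\bm u_\alpha=\bm e_{r(i)}-\bm e_{r(j)}=0$, so $\Phi_\alpha$ drops out of both parts of Eq.~\eqref{main}. Every other edge lies on no path and has $J_\alpha=\Phi_\alpha$. For given $\bm\pi(0)$, the solutions $(\bm\pi,\bm J)$ of Eq.~\eqref{main} therefore correspond one-to-one to choices of $E_c-N_T$ continuous functions, the currents on the unselected controllable edges.

In global control all paths start at the same state. We may then take the selected edges to be any controllable spanning tree, by measuring distance within that tree. The target columns of $S$ form its stretched inverse, and the nonzero $\bm c_\alpha$ are by definition its fundamental cycles. When all edges are controllable, Eq.~\eqref{cycle} is the general solution of Ref.~\cite{ilker}, with $E-N+1$ arbitrary functions.

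\section{Graphical criteria: global and local control}\label{criteria}

\subsection{Why the path condition is needed}\label{necessity}

Let $A$ be the set of states that can be reached from some given state along controllable edges. When it contains a target state, Ref.~\cite{ilker} calls $A$ a target subgraph. The path condition says exactly that every target subgraph contains a non-target state. Summing Eq.~\eqref{cont} over $A$ gives
\begin{equation}\label{cut}
\sum_{i\in A}\dot p_i=\sum_{\alpha\text{ into }A}J_\alpha-\sum_{\alpha\text{ out of }A}J_\alpha .
\end{equation}
Only fixed edges appear on the right. Its absolute value is thus at most $K_0$, the maximum over $[0,\tau]$ of the sum of all fixed rates, for every protocol and every initial distribution.

If the path condition fails, some such $A$ consists entirely of target states. Prescribe $(1+\frac12\sin\omega t)/N$ for one state of $A$, and $1/N$ for all other target states. This target is interior. For $\omega>2NK_0$ it violates the bound at $t=0$, so it cannot be tracked on any interval $[0,\epsilon]$.

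\subsection{Controlling every state}

When $N_T=N-1$, the path condition says that the controllable edges connect the network. If it holds, Eq.~\eqref{check} conserves total probability, so the one non-target probability is $1-\sum_i\rho_i$. For an interior target this is positive, and Eq.~\eqref{k} supplies rates for any trial current. With Sec.~\ref{necessity} and Eq.~\eqref{count}, we have proved the following.

\medskip
{\bf Global control condition:} Let $N_T=N-1$, with both rates free on each controllable edge. Every interior target can be tracked on $[0,\tau]$ if and only if the controllable edges connect all $N$ states. This requires $E_c\ge N-1$.
\medskip

CD driving is the case where the desired $\bm p(t)$ is the instantaneous stationary distribution of some original protocol. The stationary currents $\bm{\mathcal J}$ obey $\nabla\bm{\mathcal J}=0$, so the trial current $\bm\Phi=\bm{\mathcal J}$ gives
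\begin{equation}
\bm J=\bm{\mathcal J}+S\dot{\bm\rho}.
\end{equation}
If we keep the original $g_\alpha$ in Eq.~\eqref{k}, the rates equal the original ones whenever $\dot{\bm\rho}=0$. Stationarity does not remove the obstruction of Sec.~\ref{necessity}. Any protocol that tracks a stationary target has $J_\alpha=\mathcal J_\alpha$ on the fixed edges, so the right side of Eq.~\eqref{cut} vanishes. A stationary target that changes the total probability of a set $A$ therefore cannot be tracked.

\subsection{Controlling a subset of states}

With several non-target states, normalization no longer determines $\bm\pi$, and its sign has to be read from Eq.~\eqref{main}.

\medskip
{\bf Local control condition:} Let $N_T<N-1$, with both rates free on each controllable edge.

i)~If some target subgraph has no non-target state, there is an interior target that cannot be tracked from any initial distribution, even for a short time. This is always so when $E_c<N_T$.

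ii)~Otherwise, every interior target can be tracked on some interval $[0,\epsilon]$ from any distribution $\bm\rho(0)+\bm\pi(0)$ with $\bm\pi(0)>0$. It can be tracked from there on all of $[0,\tau]$ if and only if Eq.~\eqref{main} gives $\bm\pi>0$ for some trial current. If initial probabilities are allowed to vanish, a solution with $\bm\pi\ge0$ is still necessary.
\medskip

Part i) is Sec.~\ref{necessity} together with Eq.~\eqref{count}. In part ii), $\bm\pi>0$ is sufficient by Eq.~\eqref{k}, and by continuity it holds for a short time for any trial current. Both necessity statements follow from the general solution and Eq.~\eqref{positive}.

Reference~\cite{ilker} states the sign requirement as $\bm\pi\ge0$, and then divides by probabilities to find the rates. Non-negativity alone does not guarantee that finite rates exist, as Appendix~\ref{degenerate} shows. Our general solution assumes no positivity, so it also characterizes the protocols in these boundary cases.

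\section{Application to two biochemical networks}\label{examples}

For the networks studied in Ref.~\cite{ilker}, Eq.~\eqref{main} gives the protocols without writing down any matrix.

\subsection{Genetic switch}

An operator site is free (state 1), bound to a repressor (2), or bound to a repressor--corepressor complex (3). Edges $1,2,3$ are the binding reactions $1\to2$, $2\to3$ and $1\to3$, and each forward rate is proportional to a concentration. We target states 1 and 2 and supply both from state 3, so that $\bm s_1=-\bm u_3$ and $\bm s_2=-\bm u_2$. Equation~\eqref{cycle} gives
\begin{equation}
\bm J=(\Phi_1,\;\Phi_1-\dot\rho_2,\;-\Phi_1-\dot\rho_1).
\end{equation}
The unbinding rates cannot be changed, so the three concentrations follow from Eq.~\eqref{forward}. Any continuous $\Phi_1(t)$ that keeps them non-negative is allowed.

\subsection{Chaperone cycle}

A protein is misfolded (1), bound to a chaperone (2), in an intermediate state (3), or native (4). Edges $1,\dots,5$ are $1\to2$, $2\to3$, $3\to1$, $3\to4$ and $4\to1$. With chaperone concentration $C$, and neglecting the reverse of the catalytic step as in Ref.~\cite{ilker}, the currents are
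\begin{equation}
\begin{aligned}
J_1&=k_cCp_1-k_{-c}p_2, & J_2&=k_ap_2,\\
J_3&=k_mp_3-k_{-m}p_1, & J_4&=k_np_3-k_{-n}p_4,\\
J_5&=k_up_4-k_{-u}p_1. &&
\end{aligned}
\end{equation}
Suppose first that only $C$ can be varied and state 1 is the target. Then $r(1)=2$ and $\bm s_1=-\bm u_1$, and Eq.~\eqref{main} reads
\begin{equation}
\begin{aligned}
J_1&=J_3+J_5-\dot\rho_1, & \dot\pi_2&=J_3+J_5-J_2-\dot\rho_1,\\
\dot\pi_3&=J_2-J_3-J_4, & \dot\pi_4&=J_4-J_5 .
\end{aligned}
\end{equation}
The required concentration is $C=(J_1+k_{-c}p_2)/(k_c\rho_1)$.

If $k_a$ can be varied too, we may target states 1 and 2 and supply both from state 3. The expressions for $J_1$, $C$ and $\dot\pi_4$ are unchanged, while
\begin{equation}
k_a=\frac{J_1-\dot\rho_2}{\rho_2},\qquad
\dot\pi_3=J_5-J_4-\dot\rho_1-\dot\rho_2 .
\end{equation}
These agree with the one-state and two-state solutions of Ref.~\cite{ilker}. For an interior target they define protocols exactly when $C$ and $k_a$ stay non-negative.

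\section{Closing remarks}\label{closing}

The general solution for global and local control follows from the identity $\nabla S=I-R$. The matrix $S$ delivers what the targets lack, and $R$ records which non-target states provide it. Spanning trees and fundamental cycles enter only afterward, as a way to remove redundancy from the trial current.

We have not solved the problem of choosing the trial current when rates are bounded or share a control parameter, or when one wants to minimize dissipation. Since $\bm\pi$ and $\bm J$ depend affinely on $\bm\pi(0)$ and on the free functions, both $\bm\pi>0$ and the condition following Eq.~\eqref{forward} are linear inequalities in these data. This may make Eq.~\eqref{main} a convenient starting point for designing protocols in larger networks.

\appendix

\section{Recovering the block formulas}\label{blocks}

As in Ref.~\cite{ilker}, let superscripts $\rho$ and $\pi$ select target and non-target states, and $c$ and $n$ controllable and fixed edges. Choose the paths within a spanning tree of each target subgraph, starting from one of its non-target states. The block $S^{c\rho}$ is then the stretched inverse used there, and Eq.~\eqref{identity} gives $\nabla^{\rho c}S^{c\rho}=I$.

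Split the trial current into $\bm\Phi^c$ and $\bm\Phi^n=G^{n\rho}\bm\rho+G^{n\pi}\bm\pi$, where $G$ is the matrix of Eq.~\eqref{law} and we drop the zero padding of $\bm\rho$ and $\bm\pi$. The vector $\bm z=\bm\Phi^c-S^{c\rho}\nabla^{\rho c}\bm\Phi^c$ satisfies $\nabla^{\rho c}\bm z=0$, and every such null vector arises, from $\bm\Phi^c=\bm z$. So $\bm z$ is the arbitrary null-space term of Ref.~\cite{ilker}. Substituting $R=I-\nabla S$ in Eq.~\eqref{main} gives
\begin{equation}
\begin{split}
\bm J^c&=S^{c\rho}(\dot{\bm\rho}-\nabla^{\rho n}\bm\Phi^n)+\bm z,\\
\dot{\bm\pi}&=BG^{n\pi}\bm\pi+\bm a,
\end{split}
\end{equation}
where
\begin{equation}
\begin{split}
B&=\nabla^{\pi n}-\nabla^{\pi c}S^{c\rho}\nabla^{\rho n},\\
\bm a&=\nabla^{\pi c}S^{c\rho}\dot{\bm\rho}+BG^{n\rho}\bm\rho+\nabla^{\pi c}\bm z .
\end{split}
\end{equation}
When the fixed rates are constant in time, this integrates to
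\begin{equation}
\bm\pi(t)=e^{tBG^{n\pi}}\bm\pi(0)+\int_0^t e^{(t-t')BG^{n\pi}}\bm a(t')\,dt' .
\end{equation}
With Eq.~\eqref{forward}, these are the local control formulas of Ref.~\cite{ilker}.

\section{Two degenerate cases}\label{degenerate}

\subsection{Probabilities that reach zero}

Take a chain of three states, with target state 1, a controllable edge between 1 and 2, and unit rates in both directions between 2 and 3. On $[0,1]$ put $\pi_2=(1-t)^2/4$, let $\dot\pi_3=\pi_2-\pi_3$ with $\pi_3(0)=1/4$, and define $\rho_1=1-\pi_2-\pi_3$. Since $0<\pi_3\le1/4$, the target is interior. The vector $\bm\pi$ is a non-negative solution of Eq.~\eqref{main}. No protocol realizes it, because $\pi_2(1)=0$ contradicts Eq.~\eqref{positive}. The same obstruction is noted for two states in Ref.~\cite{elam}.

Non-negativity does suffice for tracking to any accuracy, when both rates are free and the initial distribution may be perturbed. Let $(\bm p,\bm J)$ come from Eq.~\eqref{main}, with $\bm p\ge0$. Let $(\bm p',\bm J')$ solve the master equation for any protocol, starting from the uniform distribution. For $0<\eta<1$, the mixture $(1-\eta)(\bm p,\bm J)+\eta(\bm p',\bm J')$ satisfies Eq.~\eqref{cont}, and Eq.~\eqref{law} on the fixed edges, by linearity. Its probabilities are positive by Eq.~\eqref{positive}, so Eq.~\eqref{k} realizes it. Each of them is within $\eta$ of the corresponding $p_i$.

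\subsection{The tree basis}

On the way to Eq.~\eqref{cycle}, Ref.~\cite{ilker} writes the solutions for global control, with all edges controllable, as affine combinations of solutions supported on single trees. Let $\bm J^{(0)}=S\dot{\bm\rho}$ be the solution on a reference tree. For each edge $\alpha$ outside it, form a new tree by adding $\alpha$ and deleting another edge $\beta(\alpha)$ of the cycle $\bm c_\alpha$. By Eq.~\eqref{cycle}, the solution on the new tree is $\bm J^{(0)}$ plus a multiple of $\bm c_\alpha$. It must vanish on $\beta(\alpha)$, so it equals
\begin{equation}
\bm J^{(\alpha)}=\bm J^{(0)}-\frac{J^{(0)}_{\beta(\alpha)}}{(\bm c_\alpha)_{\beta(\alpha)}}\,\bm c_\alpha ,
\end{equation}
where the denominator is $\pm1$. Affine combinations of these tree solutions therefore give all solutions precisely at those times when every $J^{(0)}_{\beta(\alpha)}$ is nonzero. This proviso is not stated in Ref.~\cite{ilker}, and it is needed: when $\dot{\bm\rho}=0$ all tree solutions vanish, although cycle currents remain possible. The final formula of that paper, our Eq.~\eqref{cycle}, holds at all times.

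\end{document}
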